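# Uniform rates for Lévy density estimation under an unknown time change: a short proof and a corrected moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny (2011) stated almost sure uniform rates for an estimate of the Lévy density of a time-changed Lévy process with independent components, observed at low frequency. His assumptions include jump moments of order $p>2$ and a Blumenthal–Getoor index $\gamma>0$. Under the same assumptions, we give a short, elementary proof of a bound in the unweighted supremum norm, with one additional term caused by large jumps. If $p\ge 4+2/(2+\gamma)$, or if the jumps have moments of order $2p$, this bound implies the published one and improves its logarithmic factor. For every $p\in(2,\,4+2/(2+\gamma))$, an example shows that the published statement is false.

## 1. Introduction

When a Lévy process is sampled at a fixed frequency, its jumps cannot be read off the data, and inference usually goes through the empirical characteristic function [see Neumann and Reiß (2009)]. Uniform rates in probability for the resulting estimates were obtained by Trabs (2015) and Steffen (2023). Kato and Kurisu (2020) constructed confidence bands from high-frequency data. In these works the increments are independent. This is in general no longer so when the process runs on a random clock, as in the volatility models of Carr et al. (2003).

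Let $Y_t=L_{\mathcal T(t)}$, where $L$ is a Lévy process with independent components and $\mathcal T$ is an independent time change of unknown law. Belomestny (2011) constructed an estimate $\widehat\nu_k$ of $\bar\nu_k(x)=x^2\nu_k(x)$, where $\nu_k$ is the Lévy density of the $k$th component. His main result, Theorem 4.4, asserts under the assumptions recalled in Section 4.1 that, for every $\varepsilon>0$,

$$
\sup_{x\in\mathbb R}\frac{|\bar\nu_k(x)-\widehat\nu_k(x)|}{\log^{1/2}(e+|x|)}
=O_{\rm a.s.}\Big(R_n\sqrt{\frac{\log^{3+\varepsilon}n}{n}}+h_n^\beta\Big). \tag{1.1}
$$

Here $h_n$ is the bandwidth, $\beta$ is the smoothness of $\bar\nu_k$, and $R_n$ measures the ill-posedness of the problem.

This statement needs a correction. It assumes jump moments of some order $p>2$, but the estimate contains squared increments, and a single large increment can violate (1.1). We prove (1.1) for all $p\ge p_*=4+2/(2+\gamma)$, where $\gamma$ is the Blumenthal–Getoor index, and we disprove it for all $p\in(2,p_*)$. For $p\ge p_*$ the weight can be removed, and for $p>p_*$ the factor $\log^{3+\varepsilon}n$ can be replaced by $\log n$.

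The only earlier proof known to us is the original one. It expands the error into three groups of terms and applies a large deviation bound for weighted suprema, whose proof is left to a preprint. It also relies on external small-time estimates for Lévy processes and on the Bernstein inequality of Merlevède, Peligrad and Rio (2009), which is proved by a recursive Cantor set construction. We use none of these results. Four elementary arguments take their place.

1. The error of the underlying ratio is written exactly as $\eta/(1+\rho)$ before it is differentiated. The nonlinear remainder then has two terms.
2. Cutting an increment into two independent halves gives all the variance bounds.
3. An exponential product is stopped once it exceeds a power of $n$. The covariance inequality for mixing sequences then suffices for concentration.
4. Only polynomially many grid translates of a normalized band-limited function are non-negligible on $[-n,n]$. One union bound therefore covers the whole real line, without a weight.

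Beyond textbook facts, the proof uses only the covariance inequality of Davydov (1968).

The estimate, the separation into bias, linear term and remainder, the use of Plancherel's identity for the variance, and the transfer of mixing from the clock to the increments all follow Belomestny (2011). Our deviation bound, Lemma 6.2, is of a known type [compare Rio (1995), Liebscher (1996) and Merlevède, Peligrad and Rio (2009)]. Its proof combines Bernstein's blocks with a stopping device familiar from martingale inequalities [Freedman (1975)]. Halving the time is a standard device for convolution semigroups. For independent data, Lounici and Nickl (2011) bounded deconvolution estimates uniformly on $\mathbb R$ by a different method, based on entropy bounds and Talagrand's inequality.

Sections 2 and 3 recall the model and the estimate. The results are stated in Section 4 and proved in Section 5. The three auxiliary statements are proved in Section 6.

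## 2. Main setup

Let $L=(L^1,\dots,L^d)$, $d\ge2$, be a Lévy process whose components are independent and have characteristic exponents

$$
\psi_k(u)=\mathrm i\mu_ku-\frac{\sigma_k^2u^2}{2}+\int_{\mathbb R}\big(e^{\mathrm iux}-1-\mathrm iux\mathbf 1_{\{|x|\le1\}}\big)\nu_k(x)\,dx .
$$

The $\sigma_k$ are known and the functions $\bar\nu_k$ are integrable. Writing $\mathbf F[f](u)=\int e^{\mathrm iux}f(x)\,dx$, we have

$$
\mathbf F[\bar\nu_k]=-\psi_k''-\sigma_k^2 . \tag{2.1}
$$

The time change $\mathcal T$ is nondecreasing and independent of $L$, with $\mathcal T(0)=0$ and $\mathrm E\,\mathcal T(t)=t$. We denote the Laplace transform of $\mathcal T(t)$ by $\mathcal L_t$. For a fixed $\Delta>0$, put

$$
T_j=\mathcal T(\Delta j)-\mathcal T(\Delta(j-1)),\qquad Z_j=Y_{\Delta j}-Y_{\Delta(j-1)} .
$$

The observations are $Z_1,\dots,Z_n$. Given $\mathcal T$, the $Z_j$ are independent, and $Z_j$ has the law of $L_t$ at $t=T_j$. In particular,

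$$
\phi(u):=\mathrm E\,e^{\mathrm iu^\top Z_1}=\mathcal L_\Delta\big(-\psi_1(u_1)-\dots-\psi_d(u_d)\big).
$$

## 3. Estimation

Fix $k\ne l$ and set $m_l=\mathrm EL_1^l$. For $u\in\mathbb R$, let $u^{(k)}$ be $u$ times the $k$th unit vector. Subscripts on $\phi$ denote partial derivatives. Then

$$
\phi_k(u^{(k)})=-\psi_k'(u)\,\mathcal L_\Delta'(-\psi_k(u)),\qquad
\phi_l(u^{(k)})=-\mathrm im_l\,\mathcal L_\Delta'(-\psi_k(u)), \tag{3.1}
$$

so the unknown Laplace transform cancels in the ratio. Let $\widehat\phi(u)=n^{-1}\sum_{j\le n}e^{\mathrm iu^\top Z_j}$ and fix $\kappa>0$. If $|\widehat\phi_l(0)|>\kappa/\sqrt n$, define

$$
\widehat\psi_{k,2}(u)=\frac{\widehat\phi_l(0)}{\Delta}\,\frac{d}{du}\,\frac{\widehat\phi_k(u^{(k)})}{\widehat\phi_l(u^{(k)})}. \tag{3.2}
$$

Otherwise, use the same formula with $\widehat\phi_{ll}$ in place of $\widehat\phi_l$. For a kernel $\mathcal K$ and bandwidths $h_n\to0$, the estimate is

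$$
\widehat\nu_k(x)=-\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm iux}\big[\widehat\psi_{k,2}(u)+\sigma_k^2\big]\mathcal K(uh_n)\,du . \tag{3.3}
$$

Formulas (3.7)–(3.9) of Belomestny (2011) omit the powers of $\mathrm i$ in the derivatives of $\widehat\phi$. We have restored them, since otherwise (3.2) has the wrong sign.

## 4. Asymptotic analysis

### 4.1. Assumptions

We write $\nu\in\mathfrak S_\beta$ if $\int(1+|u|^\beta)|\mathbf F[\bar\nu](u)|\,du<\infty$, and then take the continuous version of $\bar\nu$. We write $\nu\in\mathfrak B_\gamma$ if $\int_{|y|>\epsilon}\nu(y)\,dy\asymp\epsilon^{-\gamma}$ as $\epsilon\downarrow0$. The following conditions, with their labels, are those of Belomestny (2011).

**(AL1)** $\nu_1,\dots,\nu_d\in\mathfrak B_\gamma$ for some $\gamma>0$.

**(AL2)** There is $p>2$ with $\int|x|^p\nu_j(x)\,dx<\infty$ for all $j$.

**(AT1)** The sequence $(T_j)$ is strictly stationary, and its strong mixing coefficients $\alpha_T(j)$ decay exponentially. Moreover, $\mathrm ET_1^{-2/\gamma}<\infty$ and $\mathrm ET_1^{2p}<\infty$.

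**(AT2)** $\mathcal L_t'(z)=o(1)$ and $\mathcal L_t''(z)/\mathcal L_t'(z)=O(1)$ as $|z|\to\infty$ with $\operatorname{Re}z>0$.

**(AK)** $\mathcal K$ is bounded, vanishes outside $[-1,1]$, and equals $1$ on $[-a_K,a_K]$ for some $a_K\in(0,1)$.

**(AH)** For some $\delta\in(2/p,1]$,

$$
h_n^{-1}=O(n^{1-\delta}),\qquad M_n\sqrt{\frac{\log n}{n}}\sqrt{\frac1{h_n}\log\frac1{h_n}}\to0,
$$

where $M_n=\max_{j\ne k}\sup_{|u|\le1/h_n}|\phi_j(u^{(k)})|^{-1}$.

By (3.1), condition (AH) forces $m_l\ne0$ and $\mathcal L'_\Delta(-\psi_k(u))\neq0$ for all $u$. If $\nu_k\in\mathfrak S_\beta$, then $\bar\nu_k$ is bounded, so $\gamma\le1$.

### 4.2. Uniform rates of convergence

The notation $\xi_n=O_{\rm a.s.}(r_n)$ means that $\limsup|\xi_n|/r_n$ is almost surely at most a deterministic constant. Set

$$
\mathfrak R_k(u)=\frac{(1+|\psi_k'(u)|)^2}{|\mathcal L_\Delta'(-\psi_k(u))|},\qquad
R_n=\Big(\int_{-1/h_n}^{1/h_n}\mathfrak R_k^2(u)\,du\Big)^{1/2},\qquad
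p_*=4+\frac2{2+\gamma}.
$$

**Theorem 4.1.** *Assume (AL1), (AL2), (AT1), (AT2), (AK) and (AH), and let $\nu_k\in\mathfrak S_\beta$ with $\beta>0$. Let $q\in[p,2p]$ be such that $\nu_k$ and $\nu_l$ have finite absolute moments of order $q$; the choice $q=p$ is always allowed. Then*

$$
\|\bar\nu_k-\widehat\nu_k\|_\infty=O_{\rm a.s.}\Big(R_n\sqrt{\frac{\log n}{n}}+\frac{R_n}{\sqrt{h_n}}\Big(\frac{\log^2n}{n}\Big)^{1-2/q}+h_n^\beta\Big). \tag{4.1}
$$

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, suppose that at least one of the following holds:*

- *$p>p_*$, which is the case whenever $p\ge5$;*
- *$\nu_k$ and $\nu_l$ have finite absolute moments of order $2p$;*
- *(AH) holds with $\delta>4/p$.*

*Then*

$$
\|\bar\nu_k-\widehat\nu_k\|_\infty=O_{\rm a.s.}\Big(R_n\sqrt{\frac{\log n}{n}}+h_n^\beta\Big).
$$

*If $p=p_*$, the same bound holds with $\log^3n$ in place of $\log n$. In all these cases (1.1) follows.*

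### 4.3. Necessity of the moment condition

For no other pair $(p,\gamma)$ do the assumptions imply (1.1).

**Theorem 4.3.** *Let $\gamma\in(0,1]$ and $2<p<p_*$. There are a model, a kernel, bandwidths and $\beta>0$ that satisfy the assumptions of Theorem 4.1 and for which (1.1) fails for every $\varepsilon>0$.*

## 5. Proofs of the main results

Below, $c$ and $C$ are positive deterministic constants that do not depend on $n$, and $n$ is large. We abbreviate

$$
\psi=\psi_k,\qquad H=\frac1{h_n},\qquad e_n=\sqrt{\frac{\log n}{n}},\qquad \tau=\Big(\frac n{\log^2n}\Big)^{1/q}.
$$

Thus $1\le H\le n$ and $1\le\tau^2\le n$. Put $X_j=Z_j^k$ and $W_j=Z_j^l/m_l$, and write $(X,W,T)$ for $(X_1,W_1,T_1)$. Let $\mathbb P_n$ denote the average over the sample $(X_j,W_j)_{j\le n}$. For a real function $U$ of $(X,W)$, define

$$
D_U(u)=(\mathbb P_n-\mathrm E)\big[Ue^{\mathrm iuX}\big].
$$

### 5.1. Proof of Theorem 4.1

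**The denominator.** Let

$$
g(u)=\mathrm E[We^{\mathrm iuX}]=\mathrm E[Te^{T\psi(u)}]=-\mathcal L_\Delta'(-\psi(u)).
$$

This function has no zeros, $g(0)=\Delta$, and $1/|g|\le CM_n$ on $[-H,H]$. Furthermore,

$$
|\psi''|\le C,\qquad |g'/g|\le C|\psi'| . \tag{5.1}
$$

The first bound follows from (2.1). For the second, $(\mathcal L_\Delta''/\mathcal L_\Delta')(-\psi(u))$ is continuous in $u$, and it is bounded at infinity by (AT2) and Lemma 6.1(i). The same lemma and the inequality $e^{-y}\le Cy^{-1-2/\gamma}$ give, for large $|u|$,

$$
|g(u)|\le\mathrm E\big[Te^{-cT|u|^\gamma}\big]\le C|u|^{-2-\gamma}\,\mathrm ET^{-2/\gamma}.
$$

Consequently,

$$
M_n\ge cH^{2+\gamma},\qquad R_n\ge cH. \tag{5.2}
$$

**An exact expansion.** Since $q>2$, we have $\tau^{1-q}=o(e_n)$. Proposition 6.3(i) therefore gives, uniformly on $[-H,H]$,

$$
D_X,\ D_W=O_{\rm a.s.}(e_n),\qquad D_{X^2},\ D_{XW}=O_{\rm a.s.}(e_n+\tau^{2-q}). \tag{5.3}
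$$

Introduce

$$
\rho=\frac{D_W}{g},\qquad \eta=\frac{\mathrm iD_X-\psi'D_W}{g}.
$$

By (3.1),

$$
\widehat\phi_l(u^{(k)})=\mathrm im_l\,g\,(1+\rho),\qquad \widehat\phi_k(u^{(k)})=g\,\big[\psi'(1+\rho)+\eta\big].
$$

By (5.3) and (AH), $\sup_{|u|\le H}|\rho|=O_{\rm a.s.}(M_ne_n)$ tends to zero. Hence, almost surely for large $n$, the algorithm uses (3.2), and on $[-H,H]$

$$
\widehat\psi_{k,2}=(1+\rho(0))\Big(\psi'+\frac{\eta}{1+\rho}\Big)'=(1+\rho(0))(\psi''+\eta'-Q), \tag{5.4}
$$

where

$$
Q=\frac{\eta'\rho}{1+\rho}+\frac{\eta\rho'}{(1+\rho)^2}.
$$

Since $D_X'=\mathrm iD_{X^2}$ and $D_W'=\mathrm iD_{XW}$, we have $\rho'=(\mathrm iD_{XW}-D_Wg'/g)/g$ and

$$
\eta'=\frac1g\Big[-D_{X^2}-\mathrm i\psi'D_{XW}-\mathrm i\frac{g'}gD_X+\Big(\psi'\frac{g'}g-\psi''\Big)D_W\Big]. \tag{5.5}
$$

The four coefficients in (5.5) are deterministic, and by (5.1) they are bounded in modulus by $C\mathfrak R_k$.

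**The linear term.** Put

$$
S_n(x)=\frac1{2\pi}\int e^{-\mathrm iux}\eta'(u)\,\mathcal K(uh_n)\,du .
$$

Applying Proposition 6.3(ii) to each term of (5.5), we get

$$
\|S_n\|_\infty=O_{\rm a.s.}\big(R_n(e_n+\sqrt H\,\tau^{2-q})\big). \tag{5.6}
$$

**The remaining terms.** By (5.1) and (5.3), almost surely for large $n$,

$$
|Q|\le CM_ne_n(e_n+\tau^{2-q})\,\mathfrak R_k\quad\text{on }[-H,H].
$$

The Cauchy–Schwarz inequality gives $\int_{-H}^H\mathfrak R_k\le\sqrt{2H}R_n$, and $M_ne_n\sqrt H\to0$ by (AH). Hence

$$
\int_{-H}^H|Q|\,du=O_{\rm a.s.}\big(R_n(e_n+\tau^{2-q})\big).
$$

Next, $\int_{-H}^H|\rho(0)\psi''|\,du=O_{\rm a.s.}(He_n)=O_{\rm a.s.}(R_ne_n)$ by (5.2). Finally, the bias is at most

$$
\int|1-\mathcal K(uh_n)|\,|\mathbf F[\bar\nu_k](u)|\,du\le Ch_n^\beta\int|u|^\beta|\mathbf F[\bar\nu_k](u)|\,du .
$$

Inserting (5.4) into (3.3) and using (2.1), we obtain

$$
\big\|\bar\nu_k-\widehat\nu_k-(1+\rho(0))S_n\big\|_\infty=O_{\rm a.s.}\big(R_n(e_n+\tau^{2-q})+h_n^\beta\big). \tag{5.7}
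$$

Together with (5.6), this proves (4.1). ∎

### 5.2. Proof of Corollary 4.2

The square of the middle term in (4.1) equals

$$
\frac{H}{n^{1-4/q}}\cdot R_n^2\,\frac{\log^{4-8/q}n}{n}.
$$

If $\delta>4/q$, the first factor is polynomially small. This settles the second case with $q=2p$ and the third with $q=p$.

In general, (AH) and (5.2) give $H^{5+2\gamma}\le CM_n^2H\le Cn$, that is, $H\le Cn^{1-4/p_*}$. Take $q=p$. The first factor is then polynomially small if $p>p_*$ and bounded if $p=p_*$. It remains to note that $4-8/p_*<3$. ∎

### 5.3. Proof of Theorem 4.3

**The model.** Since $2<p<p_*$, we can choose $\chi$ with

$$
\max(0,\,1-4/p)<\chi<\min\big(1-2/p,\ 1/(5+2\gamma)\big).
$$

We can then choose $s>p$ with

$$
2/s+\chi/2>\vartheta:=\max(1/2,\,2/p). \tag{5.8}
$$

Let $\beta=(1-\gamma)/2$ if $\gamma<1$, and $\beta=1/2$ if $\gamma=1$. Choose $\alpha>2+\gamma$ with

$$
\chi(2\alpha+1)<1\le\chi(2\alpha+2\beta+1). \tag{5.9}
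$$

Take $d=2$, $k=1$, $l=2$, $\Delta=1$, $\sigma_1=\sigma_2=\mu_1=0$, $\mu_2=1$ and

$$
\nu_2(x)=|x|^{-1-\gamma}e^{-|x|},\qquad \nu_1(x)=\nu_2(x)+(1+x^2)^{-(1+s)/2}.
$$

Let $\mathcal T$ be the Gamma process with $\mathcal L_t(z)=(1+z/\theta)^{-\theta t}$, where $\theta=\alpha/\gamma-1>2/\gamma$. Let $\mathcal K=\mathbf 1_{[-1,1]}$ and $H=2^{\chi\lfloor\log_2n\rfloor}\asymp n^\chi$.

Conditions (AL1), (AL2), (AT1), (AT2) and (AK) are immediate. We have

$$
\mathbf F[\bar\nu_2](u)=2\Gamma(2-\gamma)\operatorname{Re}(1-\mathrm iu)^{\gamma-2},
$$

which equals $2/(1+u^2)$ when $\gamma=1$. The function $\bar\nu_1-\bar\nu_2$ is smooth, and it and all its derivatives are integrable. Thus $\nu_1\in\mathfrak S_\beta$. In particular, $\psi''$ is integrable and $\psi'$ is bounded.

By symmetry $\psi$ is real, and $-\psi(u)\asymp|u|^\gamma$ at infinity. Therefore $g=(1-\psi/\theta)^{-\theta-1}$ is positive, and

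$$
\mathfrak R_1\asymp 1/g\asymp(1+|u|)^\alpha,\qquad M_n\asymp H^\alpha,\qquad R_n\asymp H^{\alpha+1/2}.
$$

By (5.9), condition (AH) holds with $\delta=1-\chi$, and $h_n^\beta\le CR_n/\sqrt n$.

**The effect of one observation.** Denote the weighted norm in (1.1) by $\|\cdot\|_w$, and suppose that (1.1) holds. By (5.7) with $q=p$, almost surely $\|S_n\|_w\le R_nn^{\vartheta-1+o(1)}$. For odd $n$ we have $h_n=h_{n-1}$, so $\xi_n=2\pi\,(nS_n-(n-1)S_{n-1})$ satisfies

$$
\|\xi_n\|_w\le R_nn^{\vartheta+o(1)} . \tag{5.10}
$$

For these $n$, the function $\xi_n$ depends only on $(X_n,W_n)$. Evaluating it at $x=X_n$ by means of (5.5), we find

$$
|\xi_n(X_n)|\ge\big[X_n^2-C(1+|X_n|)(1+|W_n|)\big]\int_{-H}^H\frac{du}{g(u)},
\qquad \int_{-H}^H\frac{du}{g(u)}\asymp R_nn^{\chi/2}.
$$

The pairs $(X_n,W_n)$ are i.i.d. By the moment criterion recalled in Section 6.1, $\mathrm E|X|^s=\infty$, while $W$ has all moments. The Borel–Cantelli lemmas show that, almost surely, $|W_n|\le n^{o(1)}$ and $|X_n|>n^{1/s}$ for infinitely many odd $n$. Along these $n$,

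$$
\|\xi_n\|_w\ge R_nn^{2/s+\chi/2-o(1)} .
$$

In view of (5.8), this contradicts (5.10). ∎

## 6. Auxiliary results

We keep the assumptions of Theorem 4.1 and the notation of Section 5, and put

$$
V=1+|X|+|W|,\qquad A(t)=t^{-1/\gamma}+t^4,\qquad r=\min(p,4)>2 .
$$

By (AT1), $\mathrm EA(T)^{r/2}<\infty$.

### 6.1. Conditional moments of the increments

Recall that a Lévy process has a finite absolute moment of order $q$ at a time $t>0$ if and only if its Lévy measure has one on $\{|x|>1\}$ [Sato (1999), Theorem 25.3].

**Lemma 6.1.** *(i) For large $|u|$, $\operatorname{Re}\psi(u)\le-c|u|^\gamma$.*

*(ii) We have $\mathrm EV^q<\infty$. For $0\le s\le\min(q,4)$ and measurable $G:\mathbb R\to\mathbb C$,*

$$
\mathrm E\big[V^s|G(X)|^2\,\big|\,T\big]\le CA(T)\min\big(\|G\|_\infty^2,\|G\|_2^2\big).
$$

*Proof.* (i) By (AL1), if $\epsilon\in(0,1)$ is fixed and small enough, then the set $\{y:\epsilon<|uy|\le1\}$ has $\nu_k$-mass at least $|u|^\gamma$ for large $|u|$. On this set, $1-\cos(uy)\ge1-\cos\epsilon$.

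(ii) For $j\in\{k,l\}$, the process $L_t^j-t\,\mathrm EL_1^j$ is a martingale. Its $L^q$ norm at time $t$ is at most its norm at time $\lceil t\rceil$, which is at most $C\lceil t\rceil$ by Minkowski's inequality. Hence

$$
\|L_t^k\|_q+\|L_t^l\|_q\le C(1+t).
$$

This gives $\mathrm EV^q\le C\,\mathrm E(1+T)^q<\infty$, and also the bound involving $\|G\|_\infty$.

By (i) and Fourier inversion, $L_t^k$ has a density bounded by $C(1+t^{-1/\gamma})$. Given $T=t$, write $X=X'+X''$, where $X'$ and $X''$ are copies of $L^k_{t/2}$ and $X',X'',W$ are independent. Use the symmetry between $X'$ and $X''$, and then integrate out $X''$:

$$
\begin{aligned}
\mathrm E\big[V^s|G(X)|^2\,\big|\,T=t\big]
&\le C\,\mathrm E\big[(1+|X'|+|W|)^s\,|G(X'+X'')|^2\,\big|\,T=t\big]\\
&\le C(1+t)^4(1+t^{-1/\gamma})\|G\|_2^2\le CA(t)\|G\|_2^2 .\qquad∎
\end{aligned}
$$

### 6.2. An exponential inequality for the increments

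Davydov's (1968) inequality states that

$$
|\operatorname{Cov}(\xi,\zeta)|\le12\,\alpha^{1-2/r}\|\xi\|_r\|\zeta\|_r
$$

for real variables $\xi,\zeta$ that are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$.

Let $\xi$ be a bounded function of $(Z_i)_{i\le j}$ and $\zeta$ a bounded function of $(Z_i)_{i\ge j+m}$, where $m\ge1$. Given $\mathcal T$, they are independent. Their conditional means are functions of $(T_i)_{i\le j}$ and $(T_i)_{i\ge j+m}$, respectively. Hence

$$
|\operatorname{Cov}(\xi,\zeta)|=\big|\operatorname{Cov}\big(\mathrm E[\xi|\mathcal T],\mathrm E[\zeta|\mathcal T]\big)\big|
\le Ce^{-cm}\,\big\|\mathrm E[\xi|\mathcal T]\big\|_r\,\big\|\mathrm E[\zeta|\mathcal T]\big\|_r . \tag{6.1}
$$

In particular, the stationary sequence $(Z_j)$ is mixing, and hence ergodic.

**Lemma 6.2.** *Let $f$ be a real function of $(X,W)$ with $|f|\le B$ and $\mathrm E[f^2|T]\le v^2A(T)$, where $B,v>0$. For every $N>0$ there is a constant $C$, independent of $f,B,v$ and $n\ge3$, such that*

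$$
\mathbb P\Big(|(\mathbb P_n-\mathrm E)f|>C\Big(ve_n+B\frac{\log^2n}{n}\Big)\Big)\le Cn^{-N}.
$$

*Proof.* Put $f_j=f(X_j,W_j)-\mathrm Ef$. Both $\|f\|_2$ and $\|\mathrm E[f|T]\|_r$ are at most $v\|A(T)^{1/2}\|_r$. By (6.1), a sum of $j$ consecutive terms therefore has variance at most $C_0jv^2$, where $C_0$ depends only on the model.

Let $b=C_0+N$ and $m=\lceil(b+1)c^{-1}\log n\rceil$, with $c$ from (6.1). Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last one possibly shorter. Let $\zeta_1,\dots,\zeta_J$ be the sums of the $f_j$ over the odd-numbered blocks. Define $\lambda$ by $\lambda^{-1}=v/e_n+2mB$. Then

$$
|\lambda\zeta_j|\le1,\qquad 0\le\mathrm Ee^{\lambda\zeta_j}-1\le\lambda^2\mathrm E\zeta_j^2,\qquad \sum_{j\le J}\lambda^2\mathrm E\zeta_j^2\le C_0\log n .
$$

We stop the product of the $e^{\lambda\zeta_j}$ once it exceeds $n^b$. That is, we set $\Pi_0=1$ and

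$$
\Pi_j=\Pi_{j-1}+\Pi_{j-1}\mathbf 1_{\{\Pi_{j-1}\le n^b\}}\cdot\big(e^{\lambda\zeta_j}-1\big).
$$

The two factors in the last term are bounded by $n^b$ and by $2$, and a whole block separates them. So (6.1) yields

$$
\mathrm E\Pi_j\le(1+\lambda^2\mathrm E\zeta_j^2)\,\mathrm E\Pi_{j-1}+Cn^be^{-cm}.
$$

Since $n^be^{-cm}\le1/n$ and $J\le n$, iteration gives $\mathrm E\Pi_J\le Cn^{C_0}$. If $\lambda\sum_j\zeta_j>b\log n$, then $\Pi_J>n^b$, whether or not the product was stopped. By Markov's inequality,

$$
\mathbb P\Big(\frac1n\sum_{j\le J}\zeta_j>\frac{b\log n}{n\lambda}\Big)\le Cn^{C_0-b}=Cn^{-N}.
$$

The threshold equals $b\,(ve_n+2mB\log n/n)$, which has the required form. The same argument applies to the even-numbered blocks and to $-f$. ∎

### 6.3. Almost sure bounds in the supremum norm

**Proposition 6.3.** *Let $U$ be a real function of $(X,W)$ with $|U|\le V^a$, where $a\in\{1,2\}$.*

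*(i) We have $\sup_{|u|\le H}|D_U(u)|=O_{\rm a.s.}(e_n+\tau^{a-q})$.*

*(ii) If the functions $\omega_n\in L^2(\mathbb R)$ are deterministic and vanish outside $[-H,H]$, then*

$$
\sup_{x\in\mathbb R}\Big|\int e^{-\mathrm iux}\omega_n(u)D_U(u)\,du\Big|=O_{\rm a.s.}\big(\|\omega_n\|_2\,(e_n+\sqrt H\,\tau^{a-q})\big).
$$

*Proof.* Both suprema have the form $\sup_{G\in\mathcal G}|(\mathbb P_n-\mathrm E)[UG(X)]|$.

In (i), $\mathcal G$ consists of the functions $y\mapsto e^{\mathrm iuy}$ with $|u|\le H$, and we set $\Lambda=1$. In (ii), we may assume $\|\omega_n\|_2=1$. Then $\mathcal G$ consists of the translates $F(\cdot-x)$ of

$$
F(y)=\int e^{\mathrm iuy}\omega_n(u)\,du,
$$

and we set $\Lambda=\sqrt{2H}$. By the Cauchy–Schwarz inequality and Plancherel's identity, in both cases every $G\in\mathcal G$ satisfies

$$
\|G\|_\infty\le\Lambda,\qquad \min\big(\|G\|_\infty^2,\|G\|_2^2\big)\le2\pi .
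$$

We show that the supremum is $O_{\rm a.s.}(e_n+\Lambda\tau^{a-q})$.

*Truncation.* Replacing $U$ by $\widetilde U=U\mathbf 1_{\{V\le\tau\}}$ changes the supremum by at most $\Lambda\tau^{a-q}(\mathbb P_nV^q+\mathrm EV^q)$. By the ergodic theorem, this is $O_{\rm a.s.}(\Lambda\tau^{a-q})$.

*Discretization.* There is a deterministic set $\mathcal G_0\subset\mathcal G\cup\{0\}$ with at most $Cn^{11}$ elements that approximates every $G\in\mathcal G$ within $3n^{-2}$, uniformly on $[-n,n]$.

In (i), it suffices to take $u\in n^{-3}\mathbb Z$. In (ii), $\|F'\|_\infty\le H\Lambda\le2n^2$, so rounding $x$ to $n^{-4}\mathbb Z$ costs at most $2n^{-2}$. On any interval $I$ of length at least $1$, we have $\sup_I|F|^2\le\int_I(2|F|^2+|F'|^2)$. Since $\|F'\|_2^2\le2\pi H^2$, it follows that

$$
\sum_{x\in n^{-4}\mathbb Z}\ \sup_{|y|\le n}|F(y-x)|^2\le(2n^5+1)\big(2\|F\|_2^2+\|F'\|_2^2\big)\le Cn^7 .
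$$

Thus at most $Cn^{11}$ of these translates exceed $n^{-2}$ in modulus somewhere on $[-n,n]$. We keep those and replace the others by $0$.

As $\widetilde U$ vanishes when $|X|>n$, passing from $\mathcal G$ to $\mathcal G_0$ changes the truncated supremum by at most $6\tau^2n^{-2}\le6/n$.

*Union bound.* Let $s=\min(2a,q)$, so that $\widetilde U^2\le\tau^{2a-s}V^s$. By Lemma 6.1(ii), for each $G\in\mathcal G_0$ the real and imaginary parts of $\widetilde UG(X)$ satisfy the conditions of Lemma 6.2 with

$$
B=\Lambda\tau^a,\qquad v=C(1+\tau^{a-q/2}).
$$

Since $e_n^2\le\log^2n/n=\tau^{-q}$, we have

$$
ve_n+B\frac{\log^2n}{n}\le C(e_n+\Lambda\tau^{a-q}).
$$

Apply Lemma 6.2 with $N=13$ and sum over $\mathcal G_0$. The total exceptional probability is $O(n^{-2})$, and the Borel–Cantelli lemma completes the proof. ∎
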